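\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{MDL clustering with unlabelled clustering vectors\\
does not find two large clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the Minimum Description Length (MDL) principle selects
when it may divide a large sample into any number of Gaussian clusters.
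The clustering vector is encoded by the Normalized Maximum Likelihood (NML)
code of Nicorici, Yli-Harja and Astola, which saves $\log m!$ by not naming
the $m$ clusters. The clusters are encoded by NML with the parameter range
chosen by MDL. In every dimension $d\ge2$, and for every bounded, almost
everywhere continuous density with finite variance, the shortest code length
per point converges to the entropy of the density. The clusterings that
achieve it contain at most one cluster of size proportional to the sample
size $n$. Unless the density is a single Gaussian, they contain at least
$cn/\log n$ clusters. This includes all Gaussian mixtures, however well
separated. The failure persists under any extra charge of $o(\log n)$ per
cluster. In contrast, when any fixed fraction of $\log m!$ is restored, MDL
recovers the components of a separated mixture up to a small fraction of
the points.

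\medskip
\noindent\textbf{Keywords:} MDL clustering, normalized maximum likelihood,
stochastic complexity, Gaussian mixtures, number of clusters, universal
coding.
\end{abstract}

\section{Introduction}

The MDL principle ranks explanations of a data set by the lengths of the
codes they provide for it~\cite{Rissanen1978}. For a parametric class the
reference code is the NML code, whose length is called the stochastic
complexity~\cite{Shtarkov,Rissanen1996}. Since every part of an explanation
has to be paid for, one expects the principle to guard against overfitting,
and one expects a less wasteful code to give a better ranking.

Kontkanen \emph{et al.}~\cite{Kontkanen} applied the principle to
clustering. One encodes the vector of cluster labels, then the points of each
cluster, and minimizes the total length over all clusterings. Nicorici,
Yli-Harja and Astola~\cite{Nicorici} use a shorter code for the first part,
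in which the $m!$ labellings of one partition share a codeword, and they
compute its length in linear time. NML codes for Gaussian clusters were
developed by Hirai and Yamanishi~\cite{Hirai}. The purpose of all these codes
is to find the number of clusters and the cluster structure. We ask whether
the shortest code does so.

The closest results concern related criteria. Maximizing the likelihood over
hard assignments gives biased parameter estimates~\cite{Bryant}.
Baudry~\cite{Baudry} proved a consistency theorem for a relative of the
integrated completed likelihood, with compact parameter sets and a bounded
number of clusters. Miller and Harrison~\cite{Miller} showed that the
posterior number of clusters in Pitman--Yor mixtures is inconsistent.
Rajkowski~\cite{Rajkowski} studied the most probable partition in a Dirichlet
process mixture with a known cluster covariance. For bounded data it has
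boundedly many clusters, all of size proportional to $n$. Noble and
Rajkowski~\cite{Noble} found the limiting score of a fixed finite partition
of the space when the covariances are unknown. These results do not describe
the optimum when the covariances and the number of clusters are both free.

We describe this optimum in every dimension $d\ge2$. With the code
of~\cite{Nicorici}, MDL clustering compresses essentially every density to
its entropy, and the second largest cluster it selects holds a vanishing
fraction of the sample (Theorem~\ref{th:main}). With the longer code
of~\cite{Kontkanen}, it classifies all but a small fraction of a well
separated Gaussian mixture correctly (Theorem~\ref{th:labelled}). Thus the
term $\log m!$, which is redundant for coding, decides whether the method
finds the cluster structure.

A rough count in the plane explains the effect. A sample contains about
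$n^h\delta^{h-2}$ sets of $h$ points that lie in a strip of width $\delta$.
To cover the sample by such sets we need $\delta^{h-2}\approx n^{1-h}$. A
flat Gaussian then saves $(h-1)\log n$ on each set, and this is just what the
set costs in an unlabelled partition. We show that for slowly growing $h$ the
terms of order $h$ balance as well. The true clustering of a mixture, on the
other hand, loses the conditional entropy of the label at every
point~\cite{Frey}, so the accidental alignments eventually win. Nearly flat
groups of points are a familiar source of spurious likelihood
maxima~\cite{Day}. Here they prevail although all parameters are paid for and
the code satisfies Kraft's inequality.

Section~\ref{sec:mdl} fixes the notation and Section~\ref{sec:nml} describes
the codes. Section~\ref{sec:flat} constructs a short code from flat clusters.
Section~\ref{sec:large} bounds from below the cost of large clusters. The two
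theorems are derived in Section~\ref{sec:best}, and Section~\ref{sec:end}
discusses their scope.

\section{MDL clustering}\label{sec:mdl}

Let $\x=(x_1,\ldots,x_n)$ consist of points of $\R^d$, where $d\ge2$ is
fixed. A clustering $y$ is a partition of $\{1,\ldots,n\}$ into $m=m(y)$
nonempty clusters. For a cluster $S$ we write $\x_S=(x_i)_{i\in S}$, and for
a density $g$ we write $g(\x_S)=\prod_{i\in S}g(x_i)$. Logarithms are
natural. The total code length is
\begin{equation}\label{eq:total}
\cL(\x,y)=\cL(y)-\sum_{S\in y}\log q(\x_S),
\end{equation}
where $\cL(y)$ is the length of the code for $y$ and $q$ is the coding
density for one cluster. To compare different codes for $y$ we allow an extra
penalty, and minimize
\[
\Lambda(\x,y)=\cL(\x,y)+\pen_n(y)
\]
over all clusterings. Plain MDL clustering is the case $\pen_n=0$.

The data $\X=(X_1,\ldots,X_n)$ are independent with density $f$. We assume
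throughout that $f$ is \emph{regular}: it is bounded by some $M\ge1$, is
continuous almost everywhere, and has a finite second moment. Its entropy
$H(f)=-\int f\log f$ is then finite, and by the law of large numbers
\[
\cL_f:=-\log f(\X)=nH(f)+o_P(n).
\]
We abbreviate ``with probability tending to one'' to w.h.p. Unless stated
otherwise, $C$ is a constant that depends only on $d$ and the codes, and may
change from line to line.

\section{NML models for the clustering vector and the clusters}\label{sec:nml}

The code of~\cite{Nicorici} has length
\begin{equation}\label{eq:Ly}
\cL(y)=\sum_{S\in y}|S|\log\frac n{|S|}+\log\frac{C_n^*(m)}{m!},\qquad
C_n^*(m)=\sum_{\substack{h_1+\dots+h_m=n\\h_1,\ldots,h_m\ge1}}
\frac{n!}{h_1!\cdots h_m!}\prod_{j=1}^m\Bigl(\frac{h_j}n\Bigr)^{h_j}.
\end{equation}
The clustering of the empty set has length zero. We use only three
properties of this code.
\begin{itemize}
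\item[(A1)] $\sum_y e^{-\cL(y)}\le n$.
\item[(A2)] $\cL(y)\le\sum_{S\in y}|S|\log(n/|S|)-m\log n+Cm\log(en/m)$.
\item[(A3)] If $y'$ is obtained from $y$ by deleting a cluster of $h$ points,
then
\[
\cL(y)\ge\cL(y')+n\log n-h\log h-(n-h)\log(n-h)-C\log(n+1).
\]
\end{itemize}
Property (A1) holds because the code is normalized for each $m$. Each term of
$C_n^*(m)$ is a probability, so $C_n^*(m)\le\binom{n-1}{m-1}\le(en/m)^m$.
Together with $m!\ge(m/e)^m$ this gives (A2). Keeping only the terms with
$h_m=h$ gives $C_n^*(m)\ge C_{n-h}^*(m-1)/(n+1)$, where $C_0^*(0)=1$, and
(A3) follows.

The labelled code of~\cite{Kontkanen} replaces $C_n^*(m)/m!$ by the
multinomial normalizing constant, which lies between $C_n^*(m)$ and
$(n+1)^m$. It therefore equals~\eqref{eq:Ly} plus a penalty that is at least
$\log m!$, and is $O(\log n)$ for fixed $m$.

The Gaussian NML integral is finite only on a restricted parameter range. For
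$R\ge2$ and $0<\delta\le1/2$, let $\Theta(R,\delta)$ be the set of densities
$N(\mu,\Sigma)$ with $|\mu|\le R$ and $\delta^2I\preceq\Sigma\preceq R^2I$.
For $h$ points the normalizing constant is
$\Gamma_h(R,\delta)=\int\max_{g\in\Theta(R,\delta)}g(\x)\,d\x$. We let MDL
choose the range and pay for the choice with a code for the integers:
\begin{equation}\label{eq:q}
q(\x)=\sup_{i,j\ge1}\frac1{i(i+1)j(j+1)}\,
\frac{\max_{g\in\Theta(2^i,2^{-j})}g(\x)}{\Gamma_h(2^i,2^{-j})},
\qquad \x\in(\R^d)^h .
\end{equation}
Put
\[
p=\lfloor d/2\rfloor,\qquad G=(p+1)(d-p).
\]
Then $1\le p<d$, and $G$ is the dimension of the space of $p$-dimensional
affine subspaces of $\R^d$.

\begin{lemma}\label{lem:q}
The density~\eqref{eq:q} has the following properties for every $h\ge1$.
\begin{itemize}
\item[\rm(B1)] $\int q\le1$, and $q(\x)\le\sup_g g(\x)$, the supremum being
over all Gaussian densities.
\item[\rm(B2)] For all $R,\delta$ and all $g\in\Theta(R,\delta)$,
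\[
-\log q(\x)\le-\log g(\x)+G\log\frac1\delta
+C\log\Bigl(hR\log\frac2\delta\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The weights in~\eqref{eq:q} sum to one and $\Gamma_h\ge1$, which gives (B1).

Let $J$ be the Jeffreys measure $\det(\Sigma)^{-(d+2)/2}d\mu\,d\Sigma$. It is
invariant under invertible affine maps of $\R^d$. If
$\sigma_1^2\ge\dots\ge\sigma_d^2$ are the eigenvalues of $\Sigma$, the
Jacobian of the spectral decomposition is proportional to
$\prod_{i<j}(\sigma_i^2-\sigma_j^2)\le\prod_i\sigma_i^{2(d-i)}$. Since
$\sum_{i>p}(2i-d)=G$,
\begin{equation}\label{eq:jeffreys}
J(\Theta(R,\delta))\le CR^d\prod_{i=1}^d\int_\delta^R\sigma^{d-2i}\,
\frac{d\sigma}\sigma\le\Bigl(R\log\frac2\delta\Bigr)^C\delta^{-G}.
\end{equation}
For $g=N(\mu,\Sigma)\in\Theta(R,\delta)$ and $0<t\le1$, let
$\mathcal U(g,t)\subset\Theta(2R,\delta)$ consist of the densities
\[
g'=N(\mu+\Sigma^{1/2}v,\ \Sigma^{1/2}B\Sigma^{1/2}),\qquad
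|v|\le t,\quad(1+t)I\preceq B\preceq(1+2t)I .
\]
By invariance $J(\mathcal U(g,t))\ge(t/2)^C$. Completing the square gives
\begin{equation}\label{eq:dominate}
\sup_x\frac{g(x)}{g'(x)}=\sqrt{\det B}\,
\exp\bigl(\tfrac12v^T(B-I)^{-1}v\bigr)\le e^{(d+1)t}.
\end{equation}
With $t=1/h$ we obtain
\begin{equation}\label{eq:average}
g(\x)\le(2h)^C\int_{\Theta(2R,\delta)}g'(\x)\,dJ(g').
\end{equation}
Hence $\Gamma_h(R,\delta)\le(2h)^CJ(\Theta(2R,\delta))$. Now (B2) follows
from~\eqref{eq:jeffreys} on rounding $R$ and $\delta$ to powers of two.
\end{proof}

From here on, $\cL(y)$ and $q$ may be any codes satisfying (A1)--(A3) and
(B1)--(B2). For example, \eqref{eq:jeffreys} and~\eqref{eq:average} show that
$q$ may be the Bayes mixture whose prior averages the normalized Jeffreys
priors of the ranges with the weights in~\eqref{eq:q}.

\section{Flat clusters}\label{sec:flat}

We first show that a flat cluster can be inserted in a uniform sample with
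almost no change in its distribution. Reversing the insertion extracts a flat
cluster and leaves a uniform sample, so the step can be repeated. The second
moment calculation is of the kind used for detecting planted
subsets~\cite{Addario}. Our clusters become thicker as the points are used
up, which resembles the power allocation for successive decoding
in~\cite{Joseph}.

Fix $0<\eta<1$ and a nonnegative sequence $\lambda_n=o(\log n)$. Put
\begin{equation}\label{eq:parameters}
h=\Bigl\lceil\max\bigl\{(\log n)^{2/3},\sqrt{\lambda_n\log n}\bigr\}\Bigr\rceil,
\qquad r=\frac1h,\qquad \log\rho=\frac{p\log n}h+1-\eta .
\end{equation}
Then $h=o(\log n)$, $\lambda_n=o(h)$ and $\rho\to\infty$. Every fixed power
of $h$, $\rho$ or $\log n$ is $e^{o(h)}$. For an integer $N\in[n/h,n]$ define
$\delta=\delta_N$ by
\begin{equation}\label{eq:delta}
(2\pi e)^{d/2}\,r^p\delta^{d-p}=\frac h{\rho N},
\qquad\text{so that}\qquad \delta^{d-p}=\frac{e^{o(h)}}n .
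\end{equation}
All estimates in this section are for large $n$ and are uniform in $N$.

Identify $[0,1)^d$ with the torus. Choose independently a uniform point
$\mu$, a uniformly distributed orthogonal projection $P$ of rank $p$, and a
vector $(Z_1,\ldots,Z_h)$ uniform in the ball of radius $\sqrt{dh}$ in
$(\R^d)^h$. The \emph{planted cluster} is
\[
U_i=\mu+AZ_i\pmod 1,\qquad A=rP+\delta(I-P),\qquad 1\le i\le h .
\]
These points are exchangeable. Let $\nu_s$ be the density of
$(U_1,\ldots,U_s)$, and note that $\nu_1=1$. Place the planted cluster at a
uniformly chosen set of $h$ out of $N$ positions, and fill the other positions
with independent uniform points. The resulting density is
\[
\bar\nu(\x)=\binom Nh^{-1}\sum_{|S|=h}\nu_h(\x_S).
\]

\begin{lemma}\label{lem:hide}
One has $\int\bar\nu^2-1\le e^{-\eta h/2}/n$.
\end{lemma}

\begin{proof}
Let $\pi_s$ be the probability that two independent uniform $h$-subsets of
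the $N$ positions share $s$ elements. Expanding the square and using
$\nu_1=1$ gives
\begin{equation}\label{eq:chi}
\int\bar\nu^2-1\le\sum_{s=2}^h\pi_s\int\nu_s^2 .
\end{equation}
Write $t=h-s$. Powers with exponent $t=0$ are read as $1$. As $h^2=o(N)$,
\[
\pi_s\le\binom hs\frac{h!/t!}{N(N-1)\cdots(N-s+1)}
\le2\binom ht\frac{h!}{t!}\,N^{-s}.
\]
Let $\varphi_s$ be the density of $(Z_1,\ldots,Z_s)$. Its maximum is the
ratio of the volumes of the balls of radius $\sqrt{dh}$ in dimensions $dt$
and $dh$. Stirling's formula and $(h/t)^t\le e^s$ give
\begin{equation}\label{eq:phi}
\max\varphi_s\le C\sqrt h\,(2\pi e)^{-ds/2}(h/t)^{dt/2}\le C\sqrt h .
\end{equation}
Let $\mathcal B$ be the ball of radius $\sqrt{dh}$ in $\R^d$, and let
$(\mu',P',A')$ be an independent copy of $(\mu,P,A)$. Put
\[
\Pi_s=\Pr\{U_1,\ldots,U_s\in\mu'+A'\mathcal B\pmod1\}.
\]
Then $\int\nu_s^2=\E\,\nu_s(U_1,\ldots,U_s)\le
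(\det A)^{-s}\,\Pi_s\max\varphi_s$. By~\eqref{eq:delta},
\begin{equation}\label{eq:term}
\pi_s\int\nu_s^2\le C\sqrt h\,\binom ht\frac{h!}{t!\,h^s}
\Bigl(\frac ht\Bigr)^{dt/2}\rho^s\,\Pi_s .
\end{equation}

We next bound $\Pi_s$. Given all the variables except $\mu'$, the event
$U_1\in\mu'+A'\mathcal B$ has probability $\vol(A'\mathcal B)=e^{o(h)}/n$.
The diameters of $A\mathcal B$ and $A'\mathcal B$ tend to zero. So if $U_i$
also lies in $\mu'+A'\mathcal B$, then $A(Z_i-Z_1)\in2A'\mathcal B$ in
$\R^d$, and
\begin{equation}\label{eq:slab}
|(I-P')A(Z_i-Z_1)|\le2\delta\sqrt{dh}.
\end{equation}
This condition does not involve $\mu'$. Let $\vartheta=\|P(I-P')\|$ be the
sine of the largest principal angle between the two subspaces. There is a
unit vector $v$ in the range of $I-P'$ with $|Av|\ge r\vartheta$. Given $Z_1$,
condition~\eqref{eq:slab} therefore confines $Z_i$ to a slab of width at most
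$4\delta\sqrt{dh}/(r\vartheta)$. By~\eqref{eq:phi}, for each fixed $s$,
\[
\Pi_s\le\frac{e^{o(h)}}n\,\E\min(1,\delta/\vartheta)^{s-1}.
\]
The Grassmannian is a compact homogeneous manifold of dimension
$\kappa=p(d-p)\ge1$, so $\Pr\{\vartheta\le u\}\le Cu^\kappa$. The last
expectation is thus at most $C\delta^{1/2}$ for $s=2$ and at most
$C\delta^\kappa$ for $s=\kappa+2$. Since $\Pi_s$ decreases with $s$,
\begin{equation}\label{eq:Pi}
\Pi_s\le e^{o(h)}n^{-1-1/(2d)}\quad(s\ge2),\qquad
\Pi_s\le e^{o(h)}n^{-1-p}\quad(s\ge\kappa+2).
\end{equation}

For $2\le s<\kappa+2$, the coefficient of $\Pi_s$ in~\eqref{eq:term} is
$e^{o(h)}$. These terms are at most $e^{-\eta h}/n$, because $h=o(\log n)$.
For the other terms we use $\binom ht\le h^t/t!\le(eh/t)^t$ and
$h!\le C\sqrt h\,(h/e)^h$. With $a=2+d/2$, the coefficient is at most
\[
Ch\Bigl(\frac\rho e\Bigr)^h\Bigl(\frac{eh\rho^{-1/a}}t\Bigr)^{at}
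\le Ch\Bigl(\frac\rho e\Bigr)^h\exp\bigl(ah\rho^{-1/a}\bigr)
=n^pe^{-\eta h+o(h)} .
\]
Here we used $(eu/t)^t\le e^u$, $\rho\to\infty$ and~\eqref{eq:parameters}.
By~\eqref{eq:Pi}, each of the fewer than $h$ terms in~\eqref{eq:chi} is at
most $e^{-\eta h+o(h)}/n$.
\end{proof}

Call a set $S$ of $h$ points \emph{$N$-flat} if some Gaussian density $g$,
with mean in $[0,1]^d$ and covariance between $\delta_N^2I$ and $I$, satisfies
\begin{equation}\label{eq:flat}
g(\x_S)\ge(\rho N/h)^h .
\end{equation}
Since $\sum_i|Z_i|^2\le dh$, equation~\eqref{eq:delta} shows that the planted
cluster is $N$-flat, with $g=N(\mu,A^2)$, unless it wraps around the torus.
Wrapping has probability $O(r\sqrt h)=o(1)$.

We use Marton's transportation inequality~\cite{Marton,Ledoux}: if $Q_0$ is a
product probability measure on $N$ coordinates and $Q_1$ is any probability
measure, they have a coupling in which the expected number of differing
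coordinates is at most $\sqrt{ND(Q_1\|Q_0)/2}$. Here $D$ is relative entropy.

\begin{lemma}\label{lem:pack}
Take $N_0\le n$ independent uniform points of $[0,1)^d$, and let $N$ run
through those of the numbers $N_0,N_0-h,N_0-2h,\ldots$ that are at least
$n/h$. One can choose disjoint sets $S_N$ of $h$ points each so that the
expected number of $S_N$ that are not $N$-flat is $o(n/h)$.
\end{lemma}

\begin{proof}
Suppose that we hold $N$ independent uniform points. The relative entropy of
$\bar\nu$ with respect to their law is at most $\int\bar\nu^2-1$. By
Lemma~\ref{lem:hide} and Marton's inequality, we can give the points the law
$\bar\nu$ by altering at most $e^{-\eta h/4}$ of them in expectation. Draw the
planted positions and $(\mu,P)$ from their conditional distribution given the
altered points. Call the set of planted positions $S_N$, and remove it. The
remaining $N-h$ points are exactly independent and uniform, so we can repeat
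the step.

There are at most $n/h$ steps. The original points indexed by $S_N$ are
$N$-flat unless the planted cluster wrapped or one of these points was altered
at some step. The sets are disjoint, so each alteration spoils at most one of
them. The expected number of spoiled sets is at most
$(n/h)(e^{-\eta h/4}+o(1))$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\pen_n(y)\le\lambda_nm(y)$ with $\lambda_n=o(\log n)$, then for every
$0<\eta<1$, w.h.p.,
\[
\min_y\Lambda(\X,y)\le n\bigl(H(f)+4\eta\bigr).
\]
\end{proposition}

\begin{proof}
Let $\zeta>0$ be small. Since $f$ is continuous almost everywhere, there is a
function $0\le f_0\le f$ with $\int f_0\ge1-\zeta$ that is a positive constant
on each of finitely many disjoint cubes $Q$ of side $\tau\le1$, and is zero
elsewhere. As $u\log(eM/u)$ increases on $[0,M]$,
\begin{equation}\label{eq:step}
-\int f_0\log f_0\le H(f)+\zeta\log(eM)\le H(f)+\eta
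\end{equation}
for small $\zeta$. Mark each $X_i$ independently with probability
$f_0(X_i)/f(X_i)$. Given their number $N_Q$, the marked points of $Q$ are
independent and uniform in $Q$, and $N_Q/n\to\int_Qf_0$ in probability.

Apply Lemma~\ref{lem:pack}, after rescaling, to the marked points of each
cube. Make each $N$-flat set $S_N$ a cluster, and put all other points in one
cluster $S_0$. Then $|S_0|\le2\zeta n$ w.h.p. Also $m\le n/h+1$, so the last
term in (A2) is $o(n)$.

By~\eqref{eq:delta}, $G\log(1/(\tau\delta_N))=(p+1)\log n+o(h)$. It follows
from (A2), (B2) and~\eqref{eq:flat} that an $N$-flat cluster contributes to
$\Lambda$ at most
\begin{equation}\label{eq:cost}
h\log\frac nh-\log n+\lambda_n-h\log\frac{\rho N}{h\tau^d}+(p+1)\log n+o(h)
=h\Bigl(\log\frac{n\tau^d}N-1+\eta+o(1)\Bigr).
\end{equation}
The expression in parentheses is bounded below. Including the $o_P(n/h)$
spoiled sets in the sum of these bounds therefore lowers it by at most
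$o_P(n)$. In the cube $Q$ the sets $S_N$ cover $N_Q-o(n)$ points, and
\[
\sum_Nh\log\frac nN\le\int_0^{N_Q}\log\frac nu\,du
=N_Q\log\frac n{N_Q}+N_Q .
\]
So the flat clusters together contribute at most
\[
\sum_QN_Q\log\frac{n\tau^d}{N_Q}+\eta n+o_P(n)
=-n\int f_0\log f_0+\eta n+o_P(n).
\]
For $S_0$ apply (B2) with the standard Gaussian. Its contribution is at most
\[
|S_0|\log\frac n{|S_0|}
+\frac12\sum_{i\in S_0}\bigl(d\log2\pi+|X_i|^2\bigr)+O(\log n).
\]
Here $\sum_{i\in S_0}|X_i|^2\le2\sqrt\zeta\,n+
\sum_{i\le n}|X_i|^2\mathbf 1\{|X_i|^2>\zeta^{-1/2}\}$. For small $\zeta$ the
contribution of $S_0$ is thus at most $\eta n$ w.h.p. Combining these bounds
with~\eqref{eq:step} completes the proof.
\end{proof}

The term $-\log n$ on the left of~\eqref{eq:cost} comes from the division by
$m!$. Without it, this construction would cost an extra $(\log n)/h\to\infty$
per point.

\section{Large clusters}\label{sec:large}

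Let $W=(w_1,\ldots,w_\ell)$ be a list of functions $w_j=a_jg_j$, where the
$g_j$ are Gaussian densities and the masses $a_j>0$ have sum $b\le1$. Put
$w=\max_jw_j$, with $w=0$ for the empty list, and define
\[
\Psi(W)=\Bigl(b-\int w\Bigr)+\int\bigl(\sqrt w-\sqrt f\bigr)_+^2 .
\]
The first term measures the overlap of the $w_j$, and the second their excess
over $f$. For a nonempty list, partition $\R^d$ into sets $A_j$ with $w=w_j$
on $A_j$. By the definition and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Psi}
\sum_j\int_{A_j^c}w_j\le\Psi(W),\qquad\int(w-f)_+\le2\sqrt{\Psi(W)}.
\end{equation}

The next lemma shows that selected clusters cost $n\Psi$ beyond $\cL_f$,
however the other points are clustered. It builds on the use of the Kraft and
Markov inequalities by Barron and Cover~\cite{BarronCover}.

\begin{lemma}\label{lem:lower}
There is a nonrandom set $\mathcal N_n$ of at most $n^C$ Gaussian densities
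such that w.h.p.\ the following holds. For every clustering $y$ and every
collection $\cJ$ of $\ell\ge0$ of its clusters, each with more than $d$
points, there are $g_S\in\mathcal N_n$ for which the list $W$ of the functions
$w_S=(|S|/n)g_S$, $S\in\cJ$, satisfies
\begin{equation}\label{eq:lower}
\cL(\X,y)\ge\cL_f+n\Psi(W)
+\sum_{S\in\cJ}\sum_{i\in S}\log\frac{w(X_i)}{w_S(X_i)}-C(\ell+1)\log n .
\end{equation}
\end{lemma}

\begin{proof}
W.h.p.\ all $|X_i|\le n$. Since $f$ is bounded, a union bound shows that
w.h.p.\ no sample point is within $n^{-2d-1}$ of the hyperplane through $d$
others. Every simplex spanned by $d+1$ sample points then contains a ball of
radius $n^{-2d-1}/(d+1)$. Hence, for large $n$, the maximum likelihood Gaussian
of any set of more than $d$ points lies in $\Theta(n,n^{-2d-2})$.

For $g$ in this range, $\mathcal U(g,1/n)$ contains a Euclidean ball of radius
$n^{-C}$ in the coordinates $(\mu,\Sigma)$. So a grid $\mathcal N_n$ of
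polynomial size meets all these sets. By (B1) and~\eqref{eq:dominate}, we can
choose $g_S\in\mathcal N_n$ with $q(\X_S)\le e^{d+1}g_S(\X_S)$.

Let $B$ be the union of the clusters in $\cJ$, so that $|B|=bn$. For a tuple
$\x'$ put $Q(\x')=\sum_{y'}e^{-\cL(\x',y')}$, the sum being over its
clusterings. By (A1) and (B1), $Q$ has integral at most $n$ over the tuples of
any given length up to $n$. Delete the clusters of $\cJ$ one at a time and
apply (A3). This gives
\begin{equation}\label{eq:split}
e^{-\cL(\X,y)}\le n^{C\ell}\,(1-b)^{n-|B|}\,Q(\X_{B^c})
\prod_{S\in\cJ}\prod_{i\in S}w_S(X_i).
\end{equation}
For a fixed list $W$ define
\begin{align*}
V_W&=\sum_{B\subset\{1,\ldots,n\}}(1-b)^{n-|B|}\,
\frac{Q(\X_{B^c})}{f(\X_{B^c})}
\prod_{i\in B}\min\Bigl(1,\frac{w(X_i)}{f(X_i)}\Bigr),\\
V'_W&=\prod_{i=1}^n\max\Bigl(1,\frac{w(X_i)}{f(X_i)}\Bigr)^{1/2}.
\end{align*}
If $\Delta$ denotes the double sum in~\eqref{eq:lower},
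then~\eqref{eq:split} implies
\begin{equation}\label{eq:ratio}
\exp\{\cL_f-\cL(\X,y)+\Delta\}\le n^{C\ell}\,V_W(V'_W)^2 .
\end{equation}
By independence and $1+u\le e^u$,
\[
\E V_W\le n\exp\Bigl\{n\int\min(f,w)-nb\Bigr\},\qquad
\E V'_W\le\exp\Bigl\{n\int\sqrt f\bigl(\sqrt w-\sqrt f\bigr)_+\Bigr\}.
\]
Since $\min(f,w)+2\sqrt f(\sqrt w-\sqrt f)_+=w-(\sqrt w-\sqrt f)_+^2$, we get
$\E V_W(\E V'_W)^2\le ne^{-n\Psi(W)}$.

At most $(n|\mathcal N_n|)^\ell$ lists of length $\ell\le n$ can occur. For
any nonnegative random variables $\xi_W$ indexed by these lists, Markov's
inequality and a union bound show that w.h.p.
\begin{equation}\label{eq:union}
\xi_W\le n^2(n|\mathcal N_n|)^\ell\,\E\xi_W\quad\text{for all }W.
\end{equation}
Apply this to $V_W$ and to $V'_W$, and substitute in~\eqref{eq:ratio}.
\end{proof}

It remains to describe the lists with small $\Psi$. Define the largest
Gaussian share of $f$ by
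\[
\alpha(f)=\sup\{a\ge0:\ ag\le f\text{ almost everywhere for some Gaussian
density }g\}.
\]

\begin{lemma}\label{lem:rigid}
One has $\alpha(f)<1$ unless $f$ is Gaussian. For every $\eps>0$ there is
$\psi=\psi(f,\eps)>0$ such that every nonempty list with $\Psi(W)\le\psi$
satisfies
\[
\max_ja_j\le\alpha(f)+\eps,\qquad\sum_ja_j-\max_ja_j\le\eps .
\]
\end{lemma}

\begin{proof}
Suppose that $\int(a^{(i)}g^{(i)}-f)_+\to0$, where the $g^{(i)}$ are Gaussian
and $a^{(i)}\to a>0$. The $g^{(i)}$ are tight, so a subsequence converges
weakly to a possibly degenerate Gaussian law. This law, multiplied by $a$, is
dominated by $f$. It is therefore nondegenerate, and $a\le\alpha(f)$.
With~\eqref{eq:Psi} this proves the first inequality. It also shows that a
positive $\alpha(f)$ is attained, so $\alpha(f)=1$ only if $f$ is Gaussian.

For the second inequality, let $B_R$ be a ball about the origin with
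$\int_{B_R^c}f\le\eps/8$. Fix an integer $T\ge32M\vol(B_{R+1})/\eps$. We take
$\psi$ small in terms of these quantities. Let
$\Omega=B_R\cap\{w\le2M\}$. Where $w>2M$ we have $w\le2(w-f)_+$,
so~\eqref{eq:Psi} gives
\[
\sum_j\int_{\Omega^c}w_j\le\eps/8+5\sqrt\psi .
\]
Call $j$ \emph{good} if $\int_\Omega g_j\ge1/2$ and
$\int_{A_j^c}g_j\le\sqrt\psi$. The other indices have total mass at most
$\eps/4+11\sqrt\psi\le\eps/2$.

Let $j$ be good, with $g_j=N(\mu_j,\Sigma_j)$. Put
$z(x)=\Sigma_j^{-1/2}(x-\mu_j)$ and
$\Omega_j=\Omega\cap\{|z|\le2\sqrt d\}$. Markov's inequality gives
$\int_{\Omega_j}g_j\ge1/4$, and hence
\begin{equation}\label{eq:volume}
\vol(\Omega_j)\ge\frac1{4\max g_j},\qquad\vol(\Omega_j)\ge\frac{a_j}{8M}.
\end{equation}
Let $\sigma^2$ be the least eigenvalue of $\Sigma_j$, with unit eigenvector
$v$.

Suppose first that $5\sqrt d\,T\sigma\le1$. The $T$ translates
$\Omega_j+5\sqrt d\,i\sigma v$, $0\le i<T$, are disjoint and lie in $B_{R+1}$.
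On them $|z|\le5\sqrt d\,T$, so $g_j\ge e^{-13dT^2}/(4\vol(\Omega_j))$. The
part of their union outside $A_j$ has volume at most
$4\sqrt\psi\,e^{13dT^2}\vol(\Omega_j)$, which for small $\psi$ is at most half
of the union. By~\eqref{eq:volume},
\[
\vol(A_j\cap B_{R+1})\ge\frac{Ta_j}{16M}.
\]
The $A_j$ are disjoint, so these indices have total mass at most $\eps/2$.

Suppose next that $5\sqrt d\,T\sigma>1$. As $\Omega_j$ is nonempty,
$|z|\le2\sqrt d+10\sqrt d\,TR$ on $B_R$. Also $\max g_j\ge1/(2\vol(B_R))$.
Thus $g_j$ is bounded below on $B_R$ by a positive number depending only on
$d,R,T$. For small $\psi$, the set $A_j$ must then cover more than half of
$B_R$. At most one index can have this property, and all the others together
have mass at most $\eps$.
\end{proof}

\section{Best cluster structure}\label{sec:best}

We can now describe the clusterings selected by the code
of~\cite{Nicorici}.

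\begin{theorem}\label{th:main}
Let $d\ge2$ and let $f$ be any regular density on $\R^d$. Suppose that
$0\le\pen_n(y)\le\lambda_nm(y)$ with $\lambda_n=o(\log n)$. In particular,
the penalty may be zero.
\begin{itemize}
\item[\rm(a)] $n^{-1}\min_y\Lambda(\X,y)\to H(f)$ in probability.
\item[\rm(b)] For every $\eps>0$ there are $K,\gamma>0$ such that w.h.p.\
every clustering within $\gamma n$ of the minimum has the following form. Its
largest cluster has at most $(\alpha(f)+\eps)n$ points, and its other clusters
of size at least $K\log n$ together have at most $\eps n$ points. In
particular, the second largest cluster of a minimizer has $o_P(n)$ points.
\item[\rm(c)] If $f$ is not Gaussian, there is $c>0$ such that w.h.p.\ every
minimizer has at least $cn/\log n$ clusters.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:upper} and from
Lemma~\ref{lem:lower} with $\cJ$ empty.

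For (b), let $\cJ$ consist of the clusters of size at least $K\log n$. There
is nothing to prove if it is empty. Otherwise $\ell\le n/(K\log n)$, and the
double sum in~\eqref{eq:lower} is nonnegative. Using (a), we obtain
\[
\Psi(W)\le\gamma+C/K+o_P(1)
\]
uniformly over the clusterings considered. Choose $\gamma$ and $K$ with
$\gamma+C/K<\psi(f,\eps)$, and apply Lemma~\ref{lem:rigid}.

For (c), take $\eps=(1-\alpha(f))/3>0$ in (b). At least $\eps n$ points then
lie in clusters of fewer than $K\log n$ points.
\end{proof}

For a Gaussian mixture, at most one component can therefore appear as a
cluster, whatever the separation. For a density of bounded support
$\alpha(f)=0$, and no cluster holds a positive fraction of the sample. The
next theorem shows that the condition $\lambda_n=o(\log n)$ is sharp. It
applies to the penalty $c_0m\log n$ for every $c_0>0$, and to the labelled
code of~\cite{Kontkanen}.

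\begin{theorem}\label{th:labelled}
Suppose that $\pen_n(y)\ge c_0\log(m(y)!)-o(n)$ uniformly in $y$, where
$c_0>0$.
\begin{itemize}
\item[\rm(a)] If $f$ is regular and not Gaussian, there is $\gamma>0$ such
that $\min_y\Lambda(\X,y)\ge n(H(f)+\gamma)$ w.h.p.
\item[\rm(b)] Let $f$ be a mixture of $k$ Gaussian densities, let $Y_i$ be the
component that generated $X_i$, and let $\eps>H(Y_1\mid X_1)$. Suppose also
that $\pen_n(y)=o(n)$ uniformly over clusterings with $k$ clusters. Then
w.h.p., for every minimizer, some of its clusters can be matched to distinct
components so that all but $C\sqrt\eps\,n$ points lie in the cluster matched
to their own component. The constant $C$ depends only on $d$, $k$, $c_0$ and
the codes.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof constants may depend on $c_0$, and in (b) on $k$. Let
$0<\eps\le1$, and consider any $y$ with
\begin{equation}\label{eq:near}
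\Lambda(\X,y)\le\cL_f+\eps n .
\end{equation}
Lemma~\ref{lem:lower} with $\cJ$ empty gives $c_0\log m!\le\eps n+o(n)$. For
large $n$, either $m\le\sqrt n$ or $\log m!\ge\frac13m\log n$. In both cases
$m\log n\le C\eps n$. Now let $\cJ$ consist of all clusters with more than $d$
points. The other clusters hold at most $dm=o(n)$ points, and a second use of
Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:small}
b=1-o(1),\qquad\Psi(W)\le C\eps,\qquad
\sum_{S\in\cJ}\sum_{i\in S}\log\frac{w(X_i)}{w_S(X_i)}\le C\eps n .
\end{equation}
If $f$ is not Gaussian and $\eps$ is small enough, this contradicts
Lemma~\ref{lem:rigid}. Part (a) follows.

For (b) we may assume $\eps\le1$. Write $f=\sum_tu_t$, where $u_t$ is the
$t$-th component multiplied by its weight. By (A2) and (B2), the true
clustering has
\[
\Lambda\le-\sum_i\log u_{Y_i}(X_i)+o(n)=\cL_f+nH(Y_1\mid X_1)+o_P(n)
\]
w.h.p. So every minimizer satisfies~\eqref{eq:near} and~\eqref{eq:small}
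w.h.p. Let $u=\max_tu_t$. Then $\|f-u\|_1\le\int f\log(f/u)\le\eps$. By
\eqref{eq:Psi} and~\eqref{eq:small}, $\|w-f\|_1\le C\sqrt\eps$. Define
\[
e_j=\int_{A_j^c}g_j
+\int g_j\min\Bigl(1,\min_t\Bigl|\frac{u_t}{w_j}-1\Bigr|\Bigr).
\]
Splitting the second integral between $A_j$ and its complement gives
\begin{equation}\label{eq:errors}
\sum_ja_je_j\le2\Psi(W)+\|w-u\|_1\le C\sqrt\eps .
\end{equation}

Suppose that $e_j\le e_*$, where $e_*>0$ is small in terms of $d$ and $k$. By
Markov's inequality there is $t=t(j)$ such that $|\log(u_t/w_j)|\le4e_j$ on a
set of $g_j$-probability at least $1/(2k)$. In coordinates where $g_j$ is
standard, $\log(u_t/w_j)$ is a polynomial of degree at most two. Its
coefficients are at most $Ce_j$ in absolute value, because the polynomials of
unit norm form a compact set and each of them vanishes only on a null set. For
small $e_*$ it follows that
\begin{equation}\label{eq:close}
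\|u_{t(j)}-w_j\|_1\le Ca_je_j .
\end{equation}
In particular $A_j$ carries more than half of the mass of $u_{t(j)}$, so the
map $j\mapsto t(j)$ is one-to-one. This is our matching. It depends only on
$W$ and the mixture. By \eqref{eq:small}--\eqref{eq:close}, the unmatched
components have total weight at most $C\sqrt\eps$.

Let $E_t$ be the set of $x$ such that $w_{j'}(x)\ge w(x)/2$ for some $j'$ not
matched to $t$. If $t=t(j)$, then $w_j\le2(\sum_{j'}w_{j'}-w)$ on $E_t$, and
so $\int_{E_t}u_t\le Ca_je_j+2\Psi(W)$. Therefore
\[
\sum_t\int_{E_t}u_t\le C\sqrt\eps .
\]
Apply~\eqref{eq:union} to $\xi_W=\exp\#\{i:X_i\in E_{Y_i}\}$. For a fixed list
its expectation is at most $\exp(2n\sum_t\int_{E_t}u_t)$. As
$\ell\log n\le C\eps n$, w.h.p.\ at most $C\sqrt\eps\,n$ points have
$X_i\in E_{Y_i}$. Any other point in a cluster $S\in\cJ$ that is not matched
to its component has $w(X_i)/w_S(X_i)>2$. By~\eqref{eq:small} there are at
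most $C\eps n$ such points, and only $o(n)$ points lie outside $\cJ$.
\end{proof}

The same division separates two standard Bayesian priors on partitions. For
$\theta>0$ and $0\le\sigma<1$, the Pitman--Yor prior~\cite{Pitman} is
\[
\Pi_\sigma(y)=\frac{\prod_{i=1}^{m-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}
\prod_{S\in y}(1-\sigma)_{|S|-1},
\]
where $(a)_j$ is the rising factorial. Stirling's formula and
$\sum_S\log|S|\le m\log(n/m)$ give
\[
-\log\Pi_\sigma(y)=\sum_{S\in y}|S|\log\frac n{|S|}
-\mathbf 1\{\sigma>0\}\,m\log n+O\Bigl(m\log\frac{en}m\Bigr).
\]
Deleting a cluster of $h$ points multiplies $\Pi_\sigma$ by
$\binom nh(n+1)^{O(1)}$. For $\sigma>0$, the code $-\log\Pi_\sigma$ thus
satisfies (A1)--(A3). The Dirichlet process, $\sigma=0$, differs from it by a
penalty $\log m!+O(m\log(en/m))$, which is at least $\frac12\log m!-o(n)$.
With the Bayes mixture of Section~\ref{sec:nml} for the clusters, the most
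probable partition therefore obeys Theorem~\ref{th:main} for every $\sigma>0$,
and Theorem~\ref{th:labelled} for $\sigma=0$.

\section{Concluding remarks}\label{sec:end}

Removing the redundancy $\log m!$ from the clustering vector turns Gaussian
MDL clustering into a universal code for densities. For the same reason it
stops reporting more than one large cluster, since two Gaussians always overlap
and accidental alignments avoid the resulting loss. A surplus of order
$\log n$ per cluster prevents this, and $o(\log n)$ does not. Even with that
surplus, Theorem~\ref{th:labelled} concerns the classification of most points
and does not assert that exactly $k$ clusters are selected.

The results concern the global minimum as $n\to\infty$. The flat clusters have
$o(\log n)$ points, so our bounds take effect only for extremely large
samples. The construction needs general covariance matrices, dimension at
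least two, and a code that adapts to small variances as in (B2). It does not
apply with a fixed lower bound on the variances or a fixed inverse Wishart
prior. We have not determined the exact order of the number of clusters, or
whether the share of the largest cluster tends to $\alpha(f)$.

\begin{thebibliography}{99}\small
\bibitem{Rissanen1978} J. Rissanen, ``Modeling by shortest data description,''
\emph{Automatica}, vol.~14, 1978.
\bibitem{Shtarkov} Yu. M. Shtarkov, ``Universal sequential coding of single
messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.
\bibitem{Rissanen1996} J. Rissanen, ``Fisher information and stochastic
complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Kontkanen} P. Kontkanen, P. Myllym\"aki, W. Buntine, J. Rissanen, and
H. Tirri, ``An MDL framework for data clustering,'' in \emph{Advances in
Minimum Description Length}, MIT Press, 2005.
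\bibitem{Nicorici} D. Nicorici, O. Yli-Harja, and J. Astola, ``Stochastic
complexity of vectors containing cluster structure,'' in \emph{Proc. NSIP},
2007, pp.~164--169; arXiv:2609.00084.
\bibitem{Hirai} S. Hirai and K. Yamanishi, ``Efficient computation of
normalized maximum likelihood codes for Gaussian mixture models with its
applications to clustering,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Bryant} P. Bryant and J. A. Williamson, ``Asymptotic behaviour of
classification maximum likelihood estimates,'' \emph{Biometrika}, vol.~65,
1978.
\bibitem{Baudry} J.-P. Baudry, ``Estimation and model selection for
model-based clustering with the conditional classification likelihood,''
arXiv:1205.4123.
\bibitem{Miller} J. W. Miller and M. T. Harrison, ``Inconsistency of
Pitman--Yor process mixtures for the number of components,'' \emph{J. Mach.
Learn. Res.}, vol.~15, 2014.
\bibitem{Rajkowski} \L. Rajkowski, ``Analysis of the maximal posterior
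partition in the Dirichlet process Gaussian mixture model,''
arXiv:1606.03275.
\bibitem{Noble} J. Noble and \L. Rajkowski, ``A score function for Bayesian
cluster analysis,'' arXiv:1905.10209.
\bibitem{Frey} B. J. Frey and G. E. Hinton, ``Efficient stochastic source
coding and an application to a Bayesian network source model,'' \emph{Comput.
J.}, vol.~40, 1997.
\bibitem{Day} N. E. Day, ``Estimating the components of a mixture of normal
distributions,'' \emph{Biometrika}, vol.~56, 1969.
\bibitem{Addario} L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi,
``On combinatorial testing problems,'' \emph{Ann. Statist.}, vol.~38, 2010.
\bibitem{Joseph} A. Joseph and A. R. Barron, ``Fast sparse superposition codes
have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf.
Theory}, vol.~60, 2014.
\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,''
\emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
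\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon},
American Mathematical Society, 2001, ch.~6.
\bibitem{BarronCover} A. R. Barron and T. M. Cover, ``Minimum complexity
density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{Pitman} J. Pitman, \emph{Combinatorial Stochastic Processes},
Springer, 2006.
\end{thebibliography}

\end{document}
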